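\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\hypo}{hypo}
\DeclareMathOperator{\sint}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\h}{\hfill$\square$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
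\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Fenchel-Rockafellar Duality on Bounded Domains:\\ Quasi-Regularity versus the Attouch-Brezis Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} In this paper we study how far the quasi-regularity hypotheses in the duality theorem of Cuong, Mordukhovich, Nam, and Sandine reach beyond the Attouch-Brezis condition. For lower semicontinuous convex problems on a Banach space with at least one bounded domain, we prove that these hypotheses always imply the Attouch-Brezis condition if and only if the space is reflexive. For the same class of problems, the assumption of primal attainment can be removed if and only if the space is reflexive. Our main construction gives problems with both domains bounded that satisfy the hypotheses and violate the Attouch-Brezis condition. It works in every Banach space containing $c_0$, $\ell^1$, or the quasi-reflexive space of James.}

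\section{Introduction}

Duality theorems of convex optimization rest on qualification conditions, and a new condition is measured by the problems that it admits while the older ones do not. Let $X$ be a real Banach space. We call $(f,g)$ a \emph{closed pair} if $f$ and $-g$ are proper, convex, and lower semicontinuous functions from $X$ to $(-\infty,\infty]$. The duality formula under study is
\begin{equation}\label{dual}
\inf\{f(x)-g(x)\mid x\in X\}=\sup\{g_*(x^*)-f^*(x^*)\mid x^*\in X^*\},
\end{equation}
where $f^*(x^*):=\sup_x\{\la x^*,x\ra-f(x)\}$ and $g_*(x^*):=\inf_x\{\la x^*,x\ra-g(x)\}$. In $\R^n$ it holds when the relative interiors of the domains meet \cite[Theorem~31.1]{r}. Attouch and Brezis \cite{ab} proved it for closed pairs such that
\begin{equation}\label{AB}
\cone\big(\dom(f)-\dom(g)\big)\ \text{ is a closed linear subspace of }X.
\end{equation}
Conditions that avoid this closedness requirement have been built on the quasi-relative interior of Borwein and Lewis \cite{bl}; see \cite{bc,z} for results and comparisons. In this direction, Cuong, Mordukhovich, Nam, and Sandine \cite[Theorem~4.6]{cmns} proved \eqref{dual}, in locally convex spaces and without semicontinuity, under the following hypotheses:
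\begin{itemize}[leftmargin=3em,itemsep=0ex]
\item[(H1)] $\qri(\dom(f))\cap\qri(\dom(g))\ne\emptyset$.
\item[(H2)] The sets $\dom(f)-\dom(g)$, $\epi(f)$, and $\epi(f)-\hypo(g)$ are quasi-regular.
\item[(H3)] The infimum in \eqref{dual} is attained.
\end{itemize}
Here a convex set is \emph{quasi-regular} \cite{cmn} if its intrinsic and quasi-relative interiors coincide.

The indicator functions of two closed subspaces with nonclosed sum give a pair that satisfies (H1)--(H3) and violates \eqref{AB}. Both domains are unbounded in this example. The goal of this paper is to find out what happens when they are not. For closed pairs with at least one bounded domain, we show that (H1)--(H3) imply \eqref{AB} in reflexive spaces. In every nonreflexive space this implication fails, and (H1), (H2) without (H3) allow a duality gap.

The case of two bounded domains is harder and takes up most of the paper. It calls for two bounded closed convex sets whose difference has a nonclosed affine hull, yet omits every algebraic boundary point at which no continuous functional properly supports it. The closest earlier construction that we know is due to Edelstein and Thompson \cite{et}, who found two bounded closed convex bodies in $c_0$ with open sum. Borwein, Jim\'enez-Sevilla, and Moreno \cite{bjm} showed that no two equivalent unit balls behave in this way in spaces with the convex point of continuity property, such as $\ell^1$ and the James space $J$. We nevertheless construct the required sets in every space containing $c_0$, $\ell^1$, or $J$. Thus they exist in all nonreflexive Banach lattices, and also in a space of codimension one in its bidual. Whether they exist in every nonreflexive space is left open.

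Section~2 collects the basic facts and shows that, for closed convex sets with nonempty quasi-relative interior, quasi-regularity is the same as having nonempty relative interior. Section~3 contains the constructions. Section~4 applies them to the separation and duality theorems of \cite{cmns}. Results from \cite{cmns} are numbered as in the version whose Theorem~4.6 includes (H3).

\section{On Quasi-Regularity of Closed Convex Sets}

In this section we fix the notation and settle the case of a single closed set. All spaces are real Banach spaces, $\N:=\{1,2,\ldots\}$, and $\cone(\Omega):=\{tx\mid t\ge0,\ x\in\Omega\}$. The indicator function $\delta_\Omega$ equals $0$ on $\Omega$ and $\infty$ elsewhere.

\begin{Definition} Let $\Omega\subset X$ be convex.
\begin{enumerate}
\item The {\sc relative interior} $\ri(\Omega)$ is the interior of $\Omega$ in its closed affine hull.
\item The {\sc intrinsic relative interior} $\iri(\Omega)$ consists of those $x\in\Omega$ for which $\cone(\Omega-x)$ is a linear subspace.
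\item The {\sc quasi-relative interior} $\qri(\Omega)$ consists of those $x\in\Omega$ for which the closure of $\cone(\Omega-x)$ is a linear subspace.
\item A point $x\in\Omega$ is a {\sc proper support point} if some $x^*\in X^*$ that is nonconstant on $\Omega$ attains its maximum over $\Omega$ at $x$.
\end{enumerate}
\end{Definition}

Note that $\aff(\Omega)$ is closed whenever $\ri(\Omega)\ne\emptyset$. The next facts are, in order, Proposition~2.3, Proposition~2.8, Theorem~2.9, Proposition~2.13(b), a case of Theorem~4.1(b), and Corollary~3.2 of \cite{cmns}, where the original sources are given.

\begin{Proposition}\label{facts} Let $\Omega,\Omega_1,\Omega_2\subset X$ be convex, and let $x\in\Omega$.
\begin{enumerate}
\item $x\in\iri(\Omega)$ if and only if for each $y\in\Omega$ there is $t>0$ with $x+t(x-y)\in\Omega$.
\item $x\notin\qri(\Omega)$ if and only if $x$ is a proper support point of $\Omega$.
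\item $\ri(\Omega)\subset\iri(\Omega)\subset\qri(\Omega)$, with equalities if $\ri(\Omega)\ne\emptyset$.
\item If $0\in\iri(\Omega)$, then $t\Omega\subset\iri(\Omega)$ for $0\le t<1$.
\item $\qri(\Omega_1)-\qri(\Omega_2)\subset\qri(\Omega_1-\Omega_2)$.
\item If $f$ is proper and convex, $y\in\qri(\dom(f))$, and $t>f(y)$, then $(y,t)\in\qri(\epi(f))$.
\end{enumerate}
\end{Proposition}

Thus $\Omega$ is quasi-regular exactly when each of its points either lies in $\iri(\Omega)$ or is a proper support point. We now show that the sufficient condition $\ri(\Omega)\ne\emptyset$ cannot be weakened for closed sets with nonempty quasi-relative interior. Covering the support points by countably many closed nowhere dense sets is a classical device; see Phelps \cite{ph}.

\begin{Theorem}\label{closed} A closed convex set $\Omega\subset X$ with $\qri(\Omega)\ne\emptyset$ is quasi-regular if and only if $\ri(\Omega)\ne\emptyset$.
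\end{Theorem}
\pf Only necessity needs a proof. After a translation we have $0\in\qri(\Omega)=\iri(\Omega)$. For $n\ge2$ put $G_n:=(1-1/n)\Omega$ and
\[
F_n:=\big\{x\in\Omega\;\big|\;\la x^*,x\ra=1\text{ for some }x^*\text{ with }\|x^*\|\le n\text{ and }x^*\le1\text{ on }\Omega\big\}.
\]
All these sets are closed, the $F_n$ by weak$^*$ compactness of dual balls. Each $F_n$ has empty interior in $\Omega$, since $tx\notin F_n$ for $x\in\Omega$ and $0\le t<1$.

These sets cover $\Omega$. Indeed, a point of $\iri(\Omega)$ lies in some $G_n$ by Proposition~\ref{facts}(a) with $y=0$. Any other $x\in\Omega$ is properly supported by some $x^*$. We have $\la x^*,x\ra>0$, because otherwise $0$ would be a proper support point. Hence $x$ lies in some $F_n$.

The Baire theorem gives $x_0\in\Omega$, $\delta>0$, and $n$ such that every $x\in\Omega$ with $\|x-x_0\|<\delta$ belongs to $G_n\subset\iri(\Omega)$. Let $Y$ be the linear span of $\Omega$, and take $y\in Y$ with $\|y\|<\delta$. Let $t$ be the largest number in $[0,1]$ with $x:=x_0+ty\in\Omega$. Then $x\in\iri(\Omega)$, so $\cone(\Omega-x)=Y$ contains $y$. This forces $t=1$. Since $\Omega$ is closed, it follows that $x_0+y\in\Omega$ for all $y\in\overline Y$ with $\|y\|<\delta$. Thus $x_0\in\ri(\Omega)$. \h

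In particular, the closed sequentially normally compact sets that are shown to be quasi-regular in \cite[Theorem~2.18]{cmns} all have nonempty relative interior.

The following lemma converts examples of sets into examples of duality problems.

\begin{Lemma}\label{ind} Let $\Omega_1,\Omega_2\subset X$ be closed convex sets such that $\ri(\Omega_1)\cap\qri(\Omega_2)\ne\emptyset$. Suppose that $\Omega_1-\Omega_2$ is quasi-regular and has a nonclosed affine hull. Then the closed pair $(\delta_{\Omega_1},-\delta_{\Omega_2})$ satisfies {\rm(H1)--(H3)} and violates \eqref{AB}.
\end{Lemma}
\pf Conditions (H1) and (H3) are clear. Put $D:=\Omega_1-\Omega_2$. The sets in (H2) are $D$, $\Omega_1\times[0,\infty)$, and $D\times[0,\infty)$. If $\Omega$ is quasi-regular, then so is $\Omega\times[0,\infty)$: the points of $\iri(\Omega)\times(0,\infty)$ lie in its intrinsic relative interior, and all its other points are proper support points. This gives (H2). Finally, $0\in D$, so \eqref{AB} would make $\aff(D)=\cone(D)$ closed. \h

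\section{Quasi-Regular Differences with Nonclosed Affine Hulls}

In this section we construct sets to which Lemma~\ref{ind} applies, first with one of them bounded and then with both. We start from a classical feature of nonreflexive spaces.

\begin{Definition} A bounded basic sequence $(x_n)$ in $X$ is a {\sc summing sequence} if its closed span carries a continuous linear functional $s$ with $s(x_n)=1$ for all $n$. Its {\sc simplex} is
\[
\Delta:=\Big\{k=\sum_nk_nx_n\;\Big|\;k_n\ge0,\ \sum_nk_n=1\Big\}.
\]
\end{Definition}

\begin{Lemma}\label{simplex} Every nonreflexive space contains a summing sequence. The simplex of any summing sequence is bounded, closed, and convex, and convergence in it is equivalent to convergence of the coefficients in $\ell^1$.
\end{Lemma}
\pf Let $X$ be nonreflexive, take $s\in X^*$ of norm one, and put $S:=\{x\mid s(x)=1,\ \|x\|\le2\}$. This set is bounded, weakly closed, and omits $0$. It is not weakly compact, since it contains a translate of a ball of the nonreflexive space $\ker s$. By the Kadec-Pe{\l}czy\'nski criterion \cite[Theorem~1.5.6]{ak}, every such set contains a basic sequence.

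Now let $k^i\in\Delta$ converge to $k=\sum_nk_nx_n$. Then $k^i_n\to k_n\ge0$ for each $n$, and $\sum_nk_n=s(k)=1$. Hence $k\in\Delta$ and $\sum_n|k_n^i-k_n|=2\sum_n(k_n-k_n^i)^+\to0$. The remaining assertions follow from the boundedness of $(x_n)$. \h

The first construction also supplies the function that will produce a duality gap.

\begin{Theorem}\label{one} Every nonreflexive space $X$ contains a closed subspace $M$ and a bounded closed convex set $\Omega$ with the following properties:
\begin{enumerate}
\item $M\cap\qri(\Omega)\ne\emptyset$, and $M-\Omega$ is quasi-regular with a nonclosed affine hull.
\item There is a closed pair $(f,g)$ with $f=\delta_M$ and $\dom(g)=\Omega$ that satisfies {\rm(H1)} and {\rm(H2)}, while the left-hand side of \eqref{dual} equals $0$ and its right-hand side equals $-1$.
\end{enumerate}
\end{Theorem}
\pf Split a summing sequence into two infinite subsequences. Label the first as $(x_\alpha)$, where $\alpha=(n,\sigma,j)\in\N\times\{-1,1\}\times\N$, and the second as $(y_n)$. Let $M$ be the closed span of the $x_\alpha$, and define a compact operator $U\colon\ell^1\to X$ by $Uw:=\sum_nw_ny_n/n$. The mapping $(m,w)\mapsto m+Uw$ is injective on $M\times\ell^1$ but not bounded below. Its range $M+U(\ell^1)$ is therefore not closed.

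For a probability vector $\lambda=(\lambda_\alpha)$ put
\[
w_n(\lambda):=\sum_{\sigma,j}\sigma\Big(1-\frac1j\Big)\lambda_{n,\sigma,j},\qquad
\eta(\lambda):=\sum_{n,\sigma,j}\frac{\lambda_{n,\sigma,j}}{j},\qquad
b(\lambda):=\sum_\alpha\lambda_\alpha x_\alpha-Uw(\lambda).
\]
Let $\Omega$ be the set of all $b(\lambda)$. It is bounded and convex, and $b$ is injective. If $b(\lambda^i)$ converges, then every subsequence of $(\lambda^i)$ has a further subsequence converging in $\ell^1$, by the compactness of $U$ and Lemma~\ref{simplex}. Thus $\Omega$ is closed and $b^{-1}$ is continuous.

We always have $\eta(\lambda)>0$ and $\|w(\lambda)\|_1\le1-\eta(\lambda)<1$. Conversely, let $\|w\|_1<1-1/j$. Place the mass $|w_n|/(1-1/j)$ at $(n,\operatorname{sign}w_n,j)$ whenever $w_n\ne0$, and divide the remaining mass equally between $(1,1,j)$ and $(1,-1,j)$. This gives $\lambda$ with
\begin{equation}\label{lift}
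w(\lambda)=w\quad\text{and}\quad\eta(\lambda)=1/j.
\end{equation}

(a) By the preceding paragraph, $M-\Omega=\{m+Uw\mid m\in M,\ \|w\|_1<1\}$. As a linear image of an open convex set, it equals its intrinsic relative interior and so is quasi-regular. Its affine hull is $M+U(\ell^1)$. If all $\lambda_{n,\sigma,j}$ are positive and independent of $\sigma$, then $b(\lambda)\in M$. A functional that is maximal on $\Omega$ at this point is constant on $\Omega$, and so $b(\lambda)\in\qri(\Omega)$.

(b) Set $g(b(\lambda)):=-\sum_nw_n(\lambda)-\eta(\lambda)$, and $g:=-\infty$ outside $\Omega$. Then $g$ is affine and continuous on $\Omega$, so $(f,g)$ is a closed pair. By \eqref{lift},
\[
\epi(f)-\hypo(g)=\Big\{(m+Uw,t)\;\Big|\;m\in M,\ \|w\|_1<1,\ t>\sum_nw_n\Big\}.
\]
This is again a linear image of an open convex set. Since $\ri(\epi(f))\ne\emptyset$, both (H1) and (H2) hold.

We have $b(\lambda)\in M$ exactly when $w(\lambda)=0$, so the primal value is $\inf_j1/j=0$. In the dual problem, $f^*$ is the indicator function of $M^\perp$. For $x^*\in M^\perp$, the unit mass at $(n,-1,n)$ gives
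\[
g_*(x^*)\le\Big(1-\frac1n\Big)\frac{\la x^*,y_n\ra}{n}-1+\frac2n\longrightarrow-1.
\]
Since $g\le1$, we also have $g_*(0)\ge-1$. The dual value is therefore $-1$. \h

To replace the subspace $M$ by a bounded set, we must control the new boundary points that this creates. The next definition isolates the property that we need. On the simplex of a summing sequence consider the continuous affine function
\[
r(k):=\sum_n(1-2^{-n})k_n\in[1/2,1).
\]
Moving a mass $t$ from an index $n$ to any larger index increases $r$ by at least $t2^{-n-1}$.

\begin{Definition} Let $(x_n)$ be a summing sequence with closed span $M$ and simplex $\Delta$. An {\sc escape body} for $(x_n)$ is a bounded closed convex set $A\subset M$ with $0\in\sint_M(A)$ such that, for every $m\in\sint_M(A)+\Delta$, the function $r$ has no maximum on $\Delta\cap(m-A)$.
\end{Definition}

\begin{Proposition}\label{reduce} Suppose that $X$ contains a topological direct sum $M\oplus Z$ of infinite-dimensional closed subspaces, where $M$ is the closed span of a summing sequence that has an escape body. Then there are bounded sets $\Omega_1,\Omega_2\subset X$ satisfying the assumptions of Lemma~{\rm\ref{ind}}.
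\end{Proposition}
\pf Let $A$ be the escape body. Choose a normalized basic sequence $(y_n)$ in $Z$, and define an injective compact operator $U\colon\ell^2\to Z$ by $Uw:=\sum_n2^{-n}w_ny_n$. The set
\[
B:=\{k+Uw\mid k\in\Delta,\ \|w\|_2\le r(k)\}
\]
is bounded and convex. It is closed by Lemma~\ref{simplex} and the weak compactness of balls in $\ell^2$. A functional that is maximal on $B$ at $\bar k:=\sum_n2^{-n}x_n$ vanishes on $U(\ell^2)$ and is constant on $\Delta$. Hence $\bar k\in\qri(B)$. Put $\Omega_1:=A$ and $\Omega_2:=\bar k-B$. Then $0\in\ri(\Omega_1)\cap\qri(\Omega_2)$, and $\Omega_1-\Omega_2$ is a translate of
\[
A+B=\big\{m+Uw\;\big|\;m\in M,\ \|w\|_2\le r(k)\text{ for some }k\in\Delta\cap(m-A)\big\}.
\]

The set $O:=\sint_M(A)+\Delta$ is convex, open in $M$, and dense in $A+\Delta$. The function $\rho(m):=\sup\{r(k)\mid k\in\Delta\cap(m-A)\}$ is concave on $O$ with values in $[1/2,1]$, so it is continuous there. For $m\in O$ this supremum is not attained. Consequently, the points $m+Uw\in A+B$ with $m\in O$ form the image of the open set
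\[
\{(m,w)\in O\times\ell^2\mid\|w\|_2<\rho(m)\}\subset M\times\ell^2.
\]
All these points belong to $\iri(A+B)$. It also follows that $\aff(A+B)=M+U(\ell^2)$, which is not closed.

Now take $m+Uw\in A+B$ with $m\notin O$. Separation in $M$ gives $\varphi\in M^*$ with $\varphi<\varphi(m)$ on $O$. Extend $\varphi$ by zero on $Z$, and then to $X$ by the Hahn-Banach theorem. The extension properly supports $A+B$ at $m+Uw$. Thus $A+B$ is quasi-regular. \h

In $\ell^1$ an escape body is easy to find.

\begin{Lemma}\label{l1} The closed unit ball of $\ell^1$ is an escape body for the unit vector basis.
\end{Lemma}
\pf Any $m\in\sint(A)+\Delta$ satisfies $\|m\|_1<2$. Take $k\in\Delta$ with $\|m-k\|_1\le1$. If this inequality is strict, we can increase $r$ by moving a small mass to a larger index. Suppose that $\|m-k\|_1=1$. If $m_n\ge k_n$ whenever $k_n>0$, then $\|m-k\|_1=\|m\|_1-1<1$, a contradiction. Hence $k_n>\max\{m_n,0\}$ for some $n$. Moving a small mass $t$ from $n$ to $n+1$ lowers $|m_n-k_n|$ by $t$ and raises $|m_{n+1}-k_{n+1}|$ by at most $t$. This preserves feasibility and increases $r$. \h

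That proof uses the additivity of the $\ell^1$-norm over coordinates. We next show that a much weaker additivity over blocks is enough, provided that the body is designed for the purpose. For $a=\sum_na_nx_n$ and a finite interval $I\subset\N$, write
\[
s_I(a):=\sum_{n\in I}a_n,\qquad z_I(a):=\sum_{n\in I}a_n(x_n-x_{\max I}).
\]
The vector $z_I(a)$ is a \emph{balanced block} on $I$: its coefficients vanish outside $I$ and add up to zero.

\begin{Definition}\label{james} A summing sequence with closed span $M$ is a {\sc James sequence} if there are $p\in(1,\infty]$ and $C>0$ such that
\begin{equation}\label{jp}
C^{-1}\Big\|\sum_{i=1}^Nz_{I_i}(a)\Big\|\le\Big\|\big(\|z_{I_i}(a)\|\big)_{i=1}^N\Big\|_p\le C\|a\|
\end{equation}
for all $a\in M$ and all finite intervals $I_1<\dots<I_N$.
\end{Definition}

This property passes to subsequences and is preserved by isomorphic embeddings.

\begin{Example}\label{ex}{\rm (a) In $c_0$ let $x_n:=e_1+\dots+e_n$, so that $\|a\|=\sup_j|\sum_{n\ge j}a_n|$. The vectors $z_{I_i}(a)$ are disjointly supported in $c_0$ and have norms at most $2\|a\|$. Thus \eqref{jp} holds with $p=\infty$.

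(b) The James space $J$ is, up to isomorphism, the completion of the finitely supported sequences under the norm
\[
\|a\|:=\sup\Big\{\Big(\sum_j|s_{E_j}(a)|^2\Big)^{1/2}\;\Big|\;E_1<\dots<E_N\text{ are finite intervals}\Big\}.
\]
It has codimension one in its bidual and contains neither $c_0$ nor $\ell^1$; see \cite{j,ak}. Its unit vectors form a summing sequence, and \eqref{jp} holds with $p=2$. Indeed, if $a_I$ is the restriction of $a$ to $I$, then $\|z_I(a)\|\le2\|a_I\|$ and $\sum_i\|a_{I_i}\|^2\le\|a\|^2$. Furthermore, for successive balanced blocks $z_i$ and an interval $E$, at most two of the numbers $s_E(z_i)$ are nonzero. This gives $\|\sum_iz_i\|^2\le2\sum_i\|z_i\|^2$.}
\end{Example}

We come to the main construction. The body will be cut out by finitely supported constraints that can be split and joined at any index. As a result, either a single constraint blocks all the mass of $k$ at once, or some of this mass can be moved to a larger index.

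\begin{Theorem}\label{escape} Every James sequence has an escape body.
\end{Theorem}
\pf Let $q\in[1,\infty)$ be the exponent conjugate to $p$, and put $K:=2\sup_n\|x_n\|$. Intervals of indices such as $(i,j]$ are understood as sets of integers.

\medskip\noindent{\bf Step 1: Pieces and strings.} For a finite interval $I$ and $w\in\R^I$, put $\la w,a\ra:=\sum_{n\in I}w_na_n$ and
\[
[w]:=\max\{\la w,z\ra\mid z\text{ is a balanced block on }I,\ \|z\|\le1\}.
\]
For $i,j\in I$ and $a\in M$ we have
\begin{equation}\label{osc}
|w_i-w_j|\le K[w],\qquad\la w,a\ra\le w_{\max I}\,s_I(a)+[w]\,\|z_I(a)\|.
\end{equation}
A \emph{piece} is a vector $w\in[0,1]^I$. Its \emph{cost} is
\[
\omega(w):=\max\sum_i\bigg(\frac{[w|_{I_i}]}{\max_{n\in I_i}w_n}\bigg)^q,
\]
where the outer maximum is over the partitions of $I$ into intervals $I_i$, and $0/0:=0$. The definition gives four properties:
\begin{itemize}[itemsep=0ex]
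\item $\omega(w)\ge[w]^q$, so a piece of cost zero is constant by \eqref{osc}.
\item $\omega(\lambda w)=\omega(w)$ whenever $\lambda>0$ and $\lambda w$ is a piece.
\item Splitting a piece into two pieces does not increase the total cost.
\item $\omega$ is lower semicontinuous on $[0,1]^I$.
\end{itemize}

A \emph{string} $\sigma$ on $(i,j]$ is a list of pieces whose intervals partition $(i,j]$ in order, such that each piece except possibly the last one ends with the entry $1$. The string is \emph{complete} if its last piece also ends with $1$. The empty string counts as complete. Let $u^\sigma$ be the concatenation of the pieces, extended by zero to $\N$, and let $\omega(\sigma)$ be the sum of their costs. The \emph{gain} of $\sigma$ at $a\in M$ is
\[
\gamma_a(\sigma):=\la u^\sigma,a\ra-\omega(\sigma).
\]
A complete string on $(i,l]$ followed by a string on $(l,j]$ is again a string, and the gains add. Conversely, we can \emph{cut} a string on $(i,j]$ at $l$, splitting a piece if necessary. This produces two strings, a \emph{head} on $(i,l]$ and a \emph{tail} on $(l,j]$, with
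\begin{equation}\label{cut}
\gamma_a(\sigma)\le\gamma_a(\text{head})+\gamma_a(\text{tail}).
\end{equation}
The tail of a complete string is complete.

For $j\ge0$, let $W_j(a)$ be the largest gain of a complete string on $(0,j]$. It exists by compactness and semicontinuity, and $W_0=0$. Define
\[
V(a):=\sup_{j\ge0}W_j(a),\qquad A:=\{a\in M\mid V(a)\le1,\ s(a)\ge-1\}.
\]
The function $V$ is a supremum of continuous affine functions, and $V(0)=0$. Hence $A$ is closed and convex. Incomplete strings impose no further constraints:
\begin{equation}\label{domin}
\gamma_a(\sigma)\le V(a)\quad\text{for every string }\sigma\text{ on }(0,j].
\end{equation}
To see this, write an incomplete $\sigma$ as a complete string followed by a piece $w$, and use induction on the length of $w$. If $\la w,a\ra\le0$, delete $w$. Otherwise divide $w$ by its largest entry and split it after an entry equal to $1$. Neither operation decreases the gain, and the result is either complete or has a shorter last piece.

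\medskip\noindent{\bf Step 2: $A$ is bounded and $0\in\sint_M(A)$.} The functionals $s_I$ are uniformly bounded on $M$. Add the second inequality of \eqref{osc} over the pieces of a string. The terms $s_I(a)$ from all pieces but the last combine into a single term of this kind. By H\"older's inequality and \eqref{jp}, the terms $[w]\,\|z_I(a)\|$ add up to at most $C\omega(\sigma)^{1/q}\|a\|$. A string on $(i,j]$ involves only the coefficients $a_n$ with $n>i$. Hence there is a constant $L$ such that every string on $(i,j]$ satisfies
\begin{equation}\label{tail}
\gamma_a(\sigma)\le\ve_i(a)\big(1+\omega(\sigma)\big)-\omega(\sigma),\quad\text{where }\ \ve_i(a):=L\Big\|\sum_{n>i}a_nx_n\Big\|.
\end{equation}
Taking $i=0$ gives $V(a)\le L\|a\|$ whenever $L\|a\|\le1$. Thus $0\in\sint_M(A)$.

Next let $\varphi\in M^*$ with $\|\varphi\|\le1$, put $\delta:=1/(2K)$, and consider on $(0,j]$ the piece
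\[
w_n:=\tfrac34+\delta\varphi(x_n)\in[\tfrac12,1].
\]
Given a partition into intervals $I_i$, choose balanced blocks $z_i$ attaining $[w|_{I_i}]$. For any numbers $t_i\ge0$, the first inequality in \eqref{jp} yields
\[
\sum_it_i[w|_{I_i}]=\delta\varphi\Big(\sum_it_iz_i\Big)\le C\delta\|(t_i)\|_p.
\]
Therefore $\sum_i[w|_{I_i}]^q\le(C\delta)^q$, and so $\omega(w)\le(2C\delta)^q$. For $a\in A$, apply \eqref{domin} to this one-piece string and let $j\to\infty$. Since $s(a)\ge-1$, we get $\delta\varphi(a)\le2+(2C\delta)^q$. Thus $A$ is bounded.

\medskip
For the rest of the proof, fix $m\in\sint_M(A)+\Delta$ and $k\in\Delta$ with $a:=m-k\in A$. We must show that $k$ does not maximize $r$ on $\Delta\cap(m-A)$. Choose $k'\in\Delta$ with $m-k'\in\sint_M(A)$. Since $V$ is convex and $V(0)=0$, the number
\[
\beta:=1-V(m-k')
\]
is positive. From now on we omit $a$ from the notation $\gamma_a$, $W_j(a)$, $\ve_i(a)$. Call an index $j$ \emph{tight} if $W_j=1$.

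\medskip\noindent{\bf Step 3: Some $n$ with $k_n>0$ is not tight.} Let $i<j$ be tight. Cut a complete string on $(0,j]$ of gain $1$ at $i$. Its head has gain at most $1$ by \eqref{domin}. By \eqref{cut}, its tail is a complete string on $(i,j]$ of nonnegative gain.

Now start with an optimal complete string for the first tight index, and append such tails between consecutive tight indices. For each tight $j$ this gives a complete string $\sigma$ on $(0,j]$ with $\gamma(\sigma)\ge1$ and $u^\sigma_n=1$ at every tight $n\le j$. If the whole support of $k$ were tight, then each $j$ in this support would satisfy
\[
V(m-k')\ge\gamma(\sigma)+\la u^\sigma,k\ra-\la u^\sigma,k'\ra\ge\sum_{n\le j}k_n.
\]
The right-hand side has supremum $1$, which contradicts $\beta>0$.

\medskip\noindent{\bf Step 4: Mass at a nontight index is almost free to move.} Fix $n$ as in Step~3, and let $\eta\in(0,1)$. We claim that there are $n'>n$ and $c<1$ such that every complete string $\sigma$ on an interval $(0,j]$ satisfies
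\begin{equation}\label{free}
u^\sigma_n-u^\sigma_{n'}>\eta\ \Longrightarrow\ \gamma(\sigma)\le c.
\end{equation}
We shall choose $n'$ so that $[n,n')$ contains no tight index. The premise of \eqref{free} implies $j\ge n$. If $j<n'$, then $\gamma(\sigma)\le\max_{n\le i<n'}W_i<1$. So only strings with $j\ge n'$ need attention.

\medskip\noindent{\it Case 1: No index after $n$ is tight.} Put $\kappa:=(\eta/K)^q$. Since $\ve_i\to0$, we can choose $n'>n$ with $\ve_{n'-1}(1+\kappa)<\kappa$. Cut $\sigma$ at $n'-1$. The first piece of the tail starts with $u^\sigma_{n'}<1-\eta$ and ends with $1$. By \eqref{osc}, it costs at least $\kappa$. Combining \eqref{cut}, \eqref{domin}, and \eqref{tail} gives
\[
\gamma(\sigma)\le1+\ve_{n'-1}(1+\kappa)-\kappa<1,
\]
with a bound independent of $\sigma$.

\medskip\noindent{\it Case 2: Some index after $n$ is tight.} Let $n'$ be the first such index, and cut $\sigma$ at $n'$. The tail has nonpositive gain, because it can be appended to a complete string of gain $1$ on $(0,n']$. It remains to bound the gain of the head.

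The strings $\tau$ on $(0,n']$ with $u^\tau_n-u^\tau_{n'}\ge\eta$ form a finite union of compact sets, one for each partition. The gain is upper semicontinuous on each of them and is at most $1$ by \eqref{domin}. It therefore suffices to show that no such $\tau$ has gain $1$.

Suppose that one does. Let $l$ be the last index with $u^\tau_l=1$, or let $l=0$ if there is none. Then $l<n'$. Cutting $\tau$ at $l$ gives a complete head and a tail that is a single piece $w$ with all entries below $1$. For $\lambda>1$ close to $1$, the vector $\lambda w$ is also a piece. Hence \eqref{cut} and \eqref{domin} give
\[
W_l+\la w,a\ra-\omega(w)\ge1\ge W_l+\lambda\la w,a\ra-\omega(w).
\]
It follows that $\la w,a\ra\le0$, and then that $W_l=1$ and $\omega(w)=0$. Thus $l$ is tight, which forces $l<n$, and $w$ is constant on $(l,n']$. This yields $u^\tau_n=u^\tau_{n'}$, a contradiction. The claim is proved.

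\medskip\noindent{\bf Step 5: Improving $k$.} Apply Step~4 with $\eta:=\beta2^{-n-2}$. For small $t>0$, the point $k^t:=k+t(x_{n'}-x_n)$ belongs to $\Delta$, and \eqref{free} gives
\[
V(m-k^t)=\sup_\sigma\big\{\gamma(\sigma)+t(u^\sigma_n-u^\sigma_{n'})\big\}\le\max\{1+\eta t,\ c+t\}=1+\eta t,
\]
where $\sigma$ runs over the complete strings on intervals $(0,j]$. Put $\theta:=\eta t/\beta\in(0,1)$ and $k'':=(1-\theta)k^t+\theta k'\in\Delta$. By convexity,
\[
V(m-k'')\le1+\eta t-\theta\beta=1.
\]
Also $s(m-k'')=s(a)\ge-1$, so $m-k''\in A$. Finally,
\[
r(k'')\ge r(k^t)-\theta\ge r(k)+t2^{-n-1}-t2^{-n-2}>r(k).
\]
Thus $k$ is not a maximizer, and $A$ is an escape body. \h

\begin{Theorem}\label{two} Suppose that $X$ contains an isomorphic copy of $\ell^1$ or a James sequence; the latter holds if $X$ contains a copy of $c_0$ or $J$. Then there are bounded closed convex sets $\Omega_1,\Omega_2\subset X$ such that $\ri(\Omega_1)\cap\qri(\Omega_2)\ne\emptyset$ and $\Omega_1-\Omega_2$ is quasi-regular with a nonclosed affine hull.
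\end{Theorem}
\pf For $\ell^1$, take the closed spans of the even and the odd unit vectors as $M$ and $Z$, and apply Lemma~\ref{l1} and Proposition~\ref{reduce}.

For a James sequence $(x_n)$, use \eqref{jp} with $I_i:=\{2i-1,2i\}$. It shows that the formula
\[
Pa:=\sum_ia_{2i-1}(x_{2i-1}-x_{2i})
\]
extends from finitely supported $a$ to a bounded projection on the closed span of $(x_n)$. Its range $Z$ is infinite-dimensional, and its kernel contains the closed span $M$ of the James sequence $(x_{2i})$. Now Theorem~\ref{escape} and Proposition~\ref{reduce} apply. The assertion about $c_0$ and $J$ is Example~\ref{ex}. \h

\section{Reflexivity, Convex Separation, and the Fenchel-Rockafellar Theorem}

In this section we compare the hypotheses of \cite{cmns} with the classical ones, beginning with separation. By \cite[Theorem~4.2]{cmns}, two intersecting convex sets with nonempty quasi-relative interiors and quasi-regular difference can be properly separated exactly when their quasi-relative interiors are disjoint.

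\begin{Theorem}\label{sep} The space $X$ is reflexive if and only if $\ri(\Omega_1-\Omega_2)\ne\emptyset$ for all closed convex sets $\Omega_1,\Omega_2\subset X$, at least one of them bounded, that intersect, have nonempty quasi-relative interiors, and have a quasi-regular difference.
\end{Theorem}
\pf If $X$ is reflexive, then one of the sets is weakly compact, and so $\Omega_1-\Omega_2$ is closed. Apply Proposition~\ref{facts}(e) and Theorem~\ref{closed}. If $X$ is not reflexive, Theorem~\ref{one}(a) gives a difference with a nonclosed affine hull, and hence with empty relative interior. \h

We can now give the answer for duality problems with one bounded domain.

\begin{Theorem}\label{main} For a Banach space $X$ the following properties are equivalent:
\begin{enumerate}
\item $X$ is reflexive.
\item Every closed pair on $X$ that has at least one bounded domain and satisfies {\rm(H1)--(H3)} also satisfies the Attouch-Brezis condition \eqref{AB}.
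\item Every closed pair on $X$ that has at least one bounded domain and satisfies {\rm(H1)} and {\rm(H2)} also satisfies the duality formula \eqref{dual}.
\end{enumerate}
\end{Theorem}
\pf Let $X$ be reflexive, and let $(f,g)$ be as in (c). We prove \eqref{AB}. This gives (b), and it gives (c) by the theorem of Attouch and Brezis. Put $D:=\dom(f)-\dom(g)$ and
\[
E:=\epi(f)-\hypo(g)=\{(x-y,t)\mid t\ge f(x)-g(y)\}.
\]

The set $E$ is closed. Indeed, suppose that $(x_i-y_i,t_i)\to(v,t)$ with $t_i\ge f(x_i)-g(y_i)$. One of the sequences $(x_i)$, $(y_i)$ is bounded, and so both are. Along a subsequence they converge weakly to points $x,y$ with $x-y=v$. The weak lower semicontinuity of $f$ and $-g$ gives $t\ge f(x)-g(y)$.

By (H1) and Proposition~\ref{facts}(e),(f), we have $(0,t_0)\in\qri(E)$ for large $t_0$. Since $E$ is quasi-regular, Theorem~\ref{closed} and Proposition~\ref{facts}(c) yield $(0,t_0)\in\ri(E)$. The set $E$ projects onto $D$ and contains a vertical half-line, so $\aff(E)=\aff(D)\times\R$. Hence $\aff(D)$ is closed. Moreover, $0\in\iri(D)$ by Proposition~\ref{facts}(a). Thus $\cone(D)=\aff(D)$ is a closed subspace.

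If $X$ is not reflexive, then (b) fails by Theorem~\ref{one}(a) and Lemma~\ref{ind}, while (c) fails by Theorem~\ref{one}(b). \h

We finish with two consequences of the main construction. The first shows that bounding the second domain as well does not restore the Attouch-Brezis condition, even in a quasi-reflexive space.

\begin{Corollary}\label{both} If $X$ contains an isomorphic copy of $c_0$, $\ell^1$, or $J$, then some closed pair on $X$ with both domains bounded satisfies {\rm(H1)--(H3)} and violates \eqref{AB}.
\end{Corollary}
\pf Combine Theorem~\ref{two} with Lemma~\ref{ind}. \h

For three large classes of spaces this makes the characterization complete.

\begin{Corollary}\label{lattice} Let $X$ be a Banach lattice, a closed subspace of a space with an unconditional basis, or a weakly sequentially complete Banach space. Then $X$ is reflexive if and only if {\rm(H1)--(H3)} imply \eqref{AB} for all closed pairs on $X$ with both domains bounded.
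\end{Corollary}
\pf The reflexive case follows from Theorem~\ref{main}. A nonreflexive space in either of the first two classes contains $c_0$ or $\ell^1$; see Section~1.c in each volume of \cite{lt}. A nonreflexive weakly sequentially complete space contains $\ell^1$ by Rosenthal's theorem \cite[Vol.~I, Theorem~2.e.5]{lt}. Now apply Corollary~\ref{both}. \h

\begin{Remark}{\rm We do not know whether Corollary~\ref{lattice} holds for all Banach spaces. Our proof needs both an escape body and the direct sum in Proposition~\ref{reduce}. In particular, it does not apply to nonreflexive hereditarily indecomposable spaces.}
\end{Remark}

\end{document}
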